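\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PT}{\widetilde{\mathbb{P}}}
\newcommand{\CN}{\mathcal{CN}}

\begin{document}
\title{The Second-Order Limit of Selective Coding for\\
Rayleigh Composite Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a fully connected unicast network with $N\ge2$ full-duplex relays, single antennas, per-codeword power constraints, and i.i.d.\ slow Rayleigh fading of mean SNR $\rho$. The source knows no gain, the destination knows all of them, and the relays know all but those entering the destination. For a fixed rate and $\rho\to\infty$, the least asymptotic error probability over all codes is shown to be $\epsilon_0\,(1+\rho^{-N/(N^2+1)+o(1)})$, where $\epsilon_0$ is an explicit multiple of $\rho^{-N-1}$. This determines, at the level of the second-order exponent, how far the Selective Coding Strategy (SCS) of Behboodi and Piantanida can be improved on this network. With Gaussian codebooks and quantizers, full-power compressing relays and no time-sharing, their bound has exponent exactly $N/(N^2+N+1)$. Short common silences of the relays raise it to $N/(N^2+1)$, and no code does better. The main result is the converse, which cannot be obtained by bounding the capacity of each channel state separately.
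\end{abstract}

\section{Introduction}
Cooperation through relays is a basic remedy for fading. Decode-and-forward (DF) and compress-and-forward (CF) go back to \cite{CEG} and were extended to networks in \cite{KGG}. Quantize-map-and-forward \cite{ADT} and Noisy Network Coding (NNC) \cite{NNC} come within a bounded number of bits of the cutset bound on any Gaussian network of given size. Under slow Rayleigh fading at a fixed rate, such a gap determines the high-SNR error probability only up to a constant factor.

In a composite network, the channel is drawn once and the relays learn only part of it. Behboodi and Piantanida \cite{BP,BPj} proposed the Selective Coding Strategy (SCS), in which each relay uses this partial channel state information (CSI) to choose between DF and CF. They found numerically that SCS comes close to the cutset bound in a two-relay fading network. Related hybrids appear in \cite{HK}, and Sengupta \textit{et al.} \cite{SWF} optimized Gaussian quantizers under limited CSI. The leading term of the outage probability is known in some half-duplex models \cite{AT,KCBH}, where the converse is the cutset bound. Converses stronger than the cutset bound are available for fixed Gaussian relay channels known to all nodes \cite{WO,WBO,BWO,EGN}.

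In this paper, we ask how much room is left below SCS. For the fully connected i.i.d.\ Rayleigh network with $N\ge2$ relays, at a fixed rate and high SNR, we find the exponent of the second term of the optimal error probability. To our knowledge, the converses cited above do not reach this term. The proof has three steps. First, a destination that decodes close to the source cut must resolve both the combined noise of the relays and the superposition of their signals. Second, if it does so for most forward gains, it resolves every relay signal separately. Third, however the relays talk to each other, their signals must then carry as much information as $N$ separate descriptions. Thus combining the observations inside the network, which SCS never attempts, cannot improve the exponent.

The first step adapts the coupling argument of Bai, Wu and \"Ozg\"ur \cite{BWO} to a relay signal that shares the channel with the direct link. Its conclusion resembles the fact that a nearly capacity-achieving user must resolve its interference \cite{PW}. The second step is similar in spirit to aligned image sets \cite{DJ}, but our gains are constant over the codeword and the argument is different.

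The model is given in Section II and the theorems in Section III. The converse occupies Section IV, and Section V evaluates SCS with and without silences.

\section{Problem Definition}
Let $\mc N=\{1,\dots,N\}$ with $N\ge2$. The source sends $X$, relay $k$ sends $X_k$, and the relays and the destination receive
\begin{equation}
Z_k=b_kX+\sum_{j\ne k}h_{jk}X_j+G_k,\qquad
Y=aX+\sum_{k\in\mc N}c_kX_k+G_0 .
\label{model}
\end{equation}
All signals lie in $\mathbb C^n$. The noises $G_0,\dots,G_N$ are independent and \emph{standard}, that is, $\CN(0,I_n)$. The gains are i.i.d.\ $\CN(0,\rho)$ and constant during the communication. Put $\theta_r=(b,h)$, $\theta_d=(a,c)$ and $\theta=(\theta_r,\theta_d)$. For $N=2$ this is the network of \cite[Sec.~V]{BP}, with equal mean SNRs and no random path loss.

\begin{definition}[codes and error probability]
A code of length $n$ for a message $W$, uniform over $M_n$ values, has:
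\begin{itemize}
\item an encoder $X=\varphi(W)$ that does not depend on $\theta$;
\item strictly causal relay functions, which may depend on all of $\theta_r$;
\item a decoder, which may depend on all of $\theta$.
\end{itemize}
We require $\|X\|^2\le n$ and $\|X_k\|^2\le n$ for every message, state and noise realization. Let $e_n(\theta)$ be the error probability in state $\theta$. Then $\bar\epsilon(r)$ is the infimum of $\limsup_n\E[e_n(\theta)]$ over sequences of codes with $\liminf_n n^{-1}\log M_n\ge r$.
\end{definition}

Logarithms are natural and $r>0$ is fixed. Define
\begin{equation}
t=e^r-1,\qquad
\epsilon_0=\frac{2\,t^{N+1}}{(N+1)!\,\rho^{N+1}},\qquad
\alpha=\frac N{N^2+1},\qquad
\beta=\frac N{N^2+N+1}.
\end{equation}
The letters $K$ and $\kappa$ denote positive constants that depend only on $(N,r)$ and may change from line to line. ``Large $\rho$'' means $\rho\ge\rho_0(N,r)$. The block length always tends to infinity before $\rho$ does. If $v$ consists of $d$ distinct gains, bounding its density gives
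\begin{equation}
\PP(\|v\|^2\le x)\le \frac{x^d}{d!\,\rho^d}.
\label{ball}
\end{equation}

\section{Composite Rayleigh Relay Networks}
The main result applies to every code.

\begin{theorem}[Converse with partial CSI]
\label{thm:conv}
For the network \eqref{model} with $N\ge2$, fixed $r>0$ and large $\rho$,
\[
\bar\epsilon(r)\ge\epsilon_0\,(1+\kappa\rho^{-\alpha}).
\]
\end{theorem}

For comparison, evaluate the cutset bound with independent unit-power Gaussian inputs. By \eqref{ball}, the source cut and the destination cut each fail with probability at most $\epsilon_0/2$. Every other cut has at least $2N$ links. The cutset outage probability is therefore at most $\epsilon_0(1+K/\rho)$, which Theorem~\ref{thm:conv} shows to be unattainable.

We now recall SCS \cite[Thms.~1, 2]{BP}, \cite{BPj}. Fix a joint law for a time-sharing variable $Q$, the source input $X$ and the tuple $X'$ of DF inputs of all relays. For each $\theta_r$, choose a set $\mc V\subseteq\mc N$ of CF relays and laws $p(x_k|q)p(\hat z_k|x_k,z_k,q)$ for $k\in\mc V$. The other relays send their components of $X'$. For $\mc S\subseteq\mc T\subseteq\mc V$, define the single-letter quantities
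\begin{align*}
R_{\mc T}(\mc S)={}&I(XX_{\mc V^c}X_{\mc S};\hat Z_{\mc T\setminus\mc S}Y|X_{\mc T\setminus\mc S}Q)
-I(Z_{\mc S};\hat Z_{\mc S}|XX_{\mc T\cup\mc V^c}\hat Z_{\mc T\setminus\mc S}YQ),\\
R^{(k)}_{\mc T}(\mc S)={}&I(X;\hat Z_{\mc T}Z_k|X'X_{\mc T}Q)+I(X_{\mc S};Z_k|X'X_{\mc T\setminus\mc S}Q)
-I(\hat Z_{\mc S};Z_{\mc S}|X'X_{\mc T}\hat Z_{\mc T\setminus\mc S}Z_kQ).
\end{align*}
Then
\begin{equation}
\bar\epsilon(r)\le\PP(I_\theta\le r),\qquad
I_\theta=\min\Big\{\max_{\mc T\subseteq\mc V}\min_{\mc S\subseteq\mc T}R_{\mc T}(\mc S),\
\min_{k\notin\mc V}\max_{\mc T\in\Upsilon_k}\min_{\mc S\subseteq\mc T}R^{(k)}_{\mc T}(\mc S)\Big\}.
\label{scs}
\end{equation}
Here $\Upsilon_k$ is a family of subsets of $\mc V$ that contains $\emptyset$. Its exact form plays no role below.

\begin{theorem}[SCS with common silences]
\label{thm:ach}
For the network \eqref{model} with $N\ge2$, fixed $r>0$ and large $\rho$, SCS with on-off Gaussian CF inputs achieves
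\[
\bar\epsilon(r)\le\epsilon_0\big(1+\rho^{-\alpha}e^{K\sqrt{\log\rho}}\big).
\]
Together with Theorem~\ref{thm:conv}, this gives
\[
\lim_{\rho\to\infty}\frac{\log(\bar\epsilon(r)/\epsilon_0-1)}{\log\rho}=-\frac N{N^2+1}.
\]
\end{theorem}

The two bounds on the second term differ by a factor $e^{O(\sqrt{\log\rho})}$, which we do not close.

The silences matter. Call a choice in \eqref{scs} \emph{stationary Gaussian} if $Q$ is constant, $(X,X')$ is jointly circular Gaussian with variances at most one, the CF inputs are $\CN(0,1)$, and $\hat Z_k$ is $Z_k$ plus independent $\CN(0,q_k)$ noise. The set $\mc V$ and the variances $q_k$ may be arbitrary functions of $\theta_r$. Let $\epsilon_{\rm G}(r)$ be the infimum of $\PP(I_\theta\le r)$ over these choices.

\begin{theorem}[Stationary Gaussian SCS]
\label{thm:stat}
For the network \eqref{model} with $N\ge2$, fixed $r>0$ and large $\rho$,
\[
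\epsilon_0(1+\kappa\rho^{-\beta})\le\epsilon_{\rm G}(r)\le\epsilon_0(1+K\rho^{-\beta}).
\]
\end{theorem}

With two relays, the exponent $2/7$ of stationary Gaussian SCS can thus be raised to $2/5$, and no further.

\section{Proof of Theorem \ref{thm:conv}}
Fix a large $\rho$ and a sequence of codes of rate at least $r$. In this section $o(\cdot)$ refers to $n\to\infty$. By induction on time, the relay inputs are functions of $\theta_r$ and $(b_kX+G_k)_{k\in\mc N}$. In particular they do not depend on $\theta_d$.

\subsection{The first-order term}
\begin{lemma}
\label{lem:first}
(a) If $\Gamma\succeq0$ has size $N+1$ and trace at most $N+1$, and $0<t'\le t$, then
\[
\PP(\theta_d^{H}\Gamma\theta_d\le t')\ge (t'/t)^{N+1}(1-K/\rho)\,\epsilon_0/2 .
\]
(b) For every $\theta_r$, $\liminf_n\E[e_n|\theta_r]\ge(1-K/\rho)\,\epsilon_0/2$.

\noindent(c) If $|a|^2+\|b\|^2<t$, then $e_n(\theta)\to1$.
\end{lemma}

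\begin{IEEEproof}
(a) Let $m=N+1$. Raise every eigenvalue of $\Gamma$ below $m^{-m}$ to $m^{-m}$, which shrinks the event. The determinant is now at most one. This follows from the AM--GM inequality if nothing was raised, and otherwise from the fact that all eigenvalues are at most $m$. The event is then an ellipsoid of volume at least $(\pi t')^m/m!$ inside a ball of radius $K$. On that ball the density is at least $(\pi\rho)^{-m}(1-K/\rho)$.

(b) Let $S=Y-G_0$ and $t'<t$, and let $f_v$ be the density of $\CN(0,vI_n)$. Given $S$ with $\|S\|^2\le nt'$, the variable $\log(f_1(G_0)/f_{1+t'}(Y))$ has mean at most $n\log(1+t')$ and variance $O(n)$. Choose $r'$ with $\log(1+t')<r'<r$. Since decoding sets are disjoint, Chebyshev's inequality gives, uniformly in $\theta$,
\[
\PP(\text{correct},\ \|S\|^2\le nt'\,|\,\theta)\le e^{nr'}/M_n+O(1/n)\to0 .
\]
Now $\|S\|^2/n=\theta_d^H\Gamma\theta_d$, where $\Gamma$ is the normalized Gram matrix of the inputs and is independent of $\theta_d$. Apply (a) and let $t'\uparrow t$.

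(c) $Y$ is a function of $aX+G_0$ and $(b_kX+G_k)_k$. These form a point-to-point Gaussian channel of capacity $\log(1+|a|^2+\|b\|^2)<r$, and the strong converse for that channel applies.
\end{IEEEproof}

Define
\[
\mc G=\Big\{\theta_r:\ \frac t{4N}\le|b_k|^2\le\frac t{2N},\ |h_{jk}|^2\le\rho\ \text{ for all }j\ne k\Big\},
\qquad s=t-\|b\|^2 .
\]
Then $\PP(\mc G)\ge\kappa\rho^{-N}$, and $t/2\le s\le t$ on $\mc G$. We shall prove that, for a constant $\kappa_1=\kappa_1(N,r)>0$,
\begin{equation}
\liminf_n\E\big[e_n\mathbf 1\{|a|^2>s\}\,\big|\,\theta_r\big]\ge\kappa_1\rho^{-1-\alpha}
\qquad\text{for all }\theta_r\in\mc G .
\label{excess}
\end{equation}
This suffices. The events $\{\|b\|^2\ge t\}$, $\{|a|^2+\|b\|^2<t\}$ and $\{\theta_r\in\mc G,\ |a|^2>s\}$ are disjoint. The first has probability at least $1-K\rho^{-N}$, and the second at least $(1-K/\rho)\epsilon_0/2$. Lemma~\ref{lem:first} and Fatou's lemma then give
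\begin{equation}
\liminf_n\E[e_n]\ge\epsilon_0(1-K/\rho)+\kappa\rho^{-N-1-\alpha},
\label{assemble}
\end{equation}
which is Theorem~\ref{thm:conv} because $\alpha<1$. From now on $\theta_r\in\mc G$ is fixed.

\subsection{Conditioning on reliable transmission}
The error probabilities we meet do not vanish with $n$, and Fano's inequality would lose too much. We use a change of measure, as in \cite{TW}, and concentration of the information density, as in \cite{PV}. Let $\Omega=(W,G_1,\dots,G_N)$, which determines all inputs.

\begin{lemma}
\label{lem:tilt}
Let $\mc F$ be a finite set of states $\theta_d$, possibly depending on $n$, with $\sum_{\mc F}e_n\le1/4$. There is an event $\mc E$, determined by $\Omega$, with $\PP(\mc E)\ge1/2$ and the following property. Under $\PT=\PP(\cdot|\mc E)$ we have $I(W;Y)\ge nr-o(n)$ in every state of $\mc F$, with $o(n)$ independent of $\mc F$ and of the state.
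\end{lemma}

\begin{IEEEproof}
Let $\mc E$ be the event that the error probability given $\Omega$ is at most $1/2$ in every state of $\mc F$. Markov's inequality gives $\PP(\mc E)\ge1/2$. Under $\PT$, the noise $G_0$ is still standard and independent of $\Omega$.

Fix a state of $\mc F$. Let $\imath=\log(p(Y|W)/p(Y))$ and $\bar\imath=\E[\imath|\Omega]$, both computed under $\PT$, and put $\nu=n^{2/3}$. Since $\PT(W=w)\le2/M_n$ and decoding sets are disjoint,
\[
\PT(\text{correct},\ \imath\le\log M_n-\nu)\le2e^{-\nu}.
\]
The gradient of $\imath$ in $y\in\mathbb R^{2n}$ is $2\E[G_0|Y]-2\E[G_0|Y,W]$. The Gaussian Poincar\'e inequality $\operatorname{Var}f(G_0)\le\frac12\E\|\nabla f(G_0)\|^2$, applied given $\Omega$, yields $\E(\imath-\bar\imath)^2\le2n$. Decoding succeeds with conditional probability at least $1/2$ throughout $\mc E$, so
\[
\PT(\bar\imath\le\log M_n-2\nu)\le2\,\PT(\text{correct},\ \bar\imath\le\log M_n-2\nu)\le4e^{-\nu}+4n/\nu^2 .
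\]
Hence $\imath\ge\log M_n-3\nu$ with probability $1-o(1)$. The negative part of $\imath$ has mean at most one, because $\PT(\imath<-x)\le e^{-x}$. Taking expectations proves the claim.
\end{IEEEproof}

In Lemmas~\ref{lem:key}--\ref{lem:count}, such a set $\mc F$ is given, and all expectations and information quantities refer to $\PT$. Since $d\PT/d\PP\le2$, we have $D(\PT\|\PP)\le\log2$. For the same reason, a statistic with variance $O(n)$ under $\PP$ changes its mean by $O(\sqrt n)$. Thus the mean energies of the noises, and their mean inner products with each other and with $X$, change by $o(n)$. The two facts together give
\begin{equation}
h(G_1,\dots,G_N|W)\ge nN\log\pi e-o(n).
\label{noiseent}
\end{equation}

\subsection{Residual information}
For a square-integrable $V\in\mathbb C^n$, write $[V]$ for $V$ plus a new independent standard noise. For side information $C$, define
\[
\Psi(V|C)=\frac1nI(V;[V]\,|\,C)=\frac1nh([V]\,|\,C)-\log\pi e .
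\]
The noise in this definition is independent of any noisy observation contained in $C$. A small value of $\Psi(V/\sqrt q\,|C)$ means that $C$ nearly resolves $V$ at noise level $q$. We use four properties.
\begin{itemize}
\item[(P1)] Enlarging $C$ does not increase $\Psi(V|C)$. Adding a function of $C$ to $V$ does not change it.
\item[(P2)] $\Psi(\sum_{i=1}^m\lambda_iV_i|C)\le\sum_{i=1}^m\lceil m|\lambda_i|^2\rceil\,\Psi(V_i|C)$.
\item[(P3)] $\Psi(V|C)\le\Psi(V'|C)+\Psi(V|C,[V'])$.
\item[(P4)] $n^{-1}h(V|C)-\log\pi e\le\Psi(V|C)\le\log(1+\E\|V\|^2/n)$.
\end{itemize}
For (P2), take $\lceil m|\lambda_i|^2\rceil$ independent observations of each $V_i$. Averaging and combining them gives $\sum_i\lambda_iV_i$ in Gaussian noise of variance at most one, so data processing and subadditivity of entropy apply. For (P3), use $I([V];[V']|C)\le I(V';[V']|C)$. The other two properties are immediate.

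The next lemma is a form of information-constrained optimal transport \cite{BWO}. Bounds of this kind in terms of rate-distortion and estimation integrals appear in \cite{Liu,IMMSE}. We claim no novelty for it, and prove the version we need.

\begin{lemma}
\label{lem:couple}
Let $0<\lambda\le1/2$. From $(V,C)$ and independent randomness one can generate a standard vector $G'$, independent of $C$, such that
\[
\E\langle G',V\rangle=\lambda n\Psi(V|C),\qquad I(G';V,C)\le2\lambda^2n\Psi(V|C).
\]
\end{lemma}

\begin{IEEEproof}
Let $B$ be an independent Brownian motion in $\mathbb C^n$ with $B_1$ standard. Let $\hat V_u$ be the mean of $V$ given $C$ and $(vV+B_v)_{v\le u}$, and put $\Delta=\int_0^1(V-\hat V_u)\,du$. By the innovations theorem \cite[Ch.~7]{LS}, applied given $C$, the vector $B_1+\Delta$ is standard and independent of $C$. The I-MMSE identity \cite{GSV} states that $\int_0^1\E\|V-\hat V_u\|^2du=n\Psi(V|C)$. Hence
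\[
\E\langle\Delta,V\rangle=n\Psi(V|C),\qquad \E\|\Delta\|^2\le n\Psi(V|C).
\]
Take $G'=\lambda(B_1+\Delta)+\sqrt{1-\lambda^2}\,G''$, with $G''$ standard and independent. Given $(V,C,B)$, the divergence of its law from $\CN(\lambda B_1,(1-\lambda^2)I_n)$ is $\lambda^2\|\Delta\|^2/(1-\lambda^2)$. The latter law averages over $B$ to the standard one. Convexity of divergence gives the information bound.
\end{IEEEproof}

\subsection{What the destination must resolve}
Put
\[
U_c=\sqrt2\sum_kc_kX_k,\qquad G_b=\sum_kb_k^*G_k .
\]
For $0<\delta\le1$, call $c$ \emph{$\delta$-good} if $\mc F$ contains both $(a,c)$ and $(-a,c)$ for some $a$ with $s<|a|^2\le s+\delta$. The tolerances $\delta$ will not depend on $n$, and the next three lemmas hold for all large $n$.

\begin{lemma}
\label{lem:key}
If $c$ is $\delta$-good, then for all $0<q\le1$,
\[
\Psi(U_c/\sqrt q\,|\,W,[U_c])\le K\delta/q,\qquad
\Psi(G_b/\sqrt q\,|\,W,[U_c])\le K\delta/q .
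\]
\end{lemma}

\begin{IEEEproof}
Write $G_0=(G_++G_-)/\sqrt2$, with $G_+$ and $G_-$ independent and standard. Then $Y=(Y_++Y_-)/\sqrt2$, where
\[
Y_+=aX/\sqrt2+U_c+G_+,\qquad Y_-=aX/\sqrt2+G_- .
\]
Let $C=(W,U_c+G_+)$, which is equivalent to $(W,Y_+)$. Let
\[
A=(b_1X+G_1,\dots,b_NX+G_N,\ aX/\sqrt2+G_+),
\]
which determines $Y_+$. Define
\[
\gamma=\|b\|^2+\frac{|a|^2}2,\qquad
V_a=G_b+\frac{a^*G_+}{\sqrt2},\qquad
\mu=\frac a{\sqrt2(1+\gamma)},\qquad
\psi=\Psi(\mu V_a/\sqrt q\,|\,C).
\]
Replace $G_-$ by the vector of Lemma~\ref{lem:couple}, with $V=\mu V_a/\sqrt q$ and $\lambda=\sqrt q/4$. This vector is standard and independent of $C$, so the law of $(W,Y_+,Y_-)$ is unchanged. Since $(V,C)$ is a function of $(W,A)$, we now have
\[
\E\langle G_-,\mu V_a\rangle=nq\psi/4,\qquad
h(Y_-|W,A)\ge n\log\pi e-nq\psi/8 .
\]

Maximal-ratio combining of $A$ gives $\gamma X+V_a$, and the orthogonal components of $A$ are noise. The Gaussian entropy bound and \eqref{noiseent} therefore give $I(W;A)\le n\log(1+\gamma)+o(n)$. Next,
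\[
Y_--\mu(\gamma X+V_a)=\mu X+G_--\mu V_a .
\]
As $G_-$ is independent of $X$, this vector has mean energy at most $n(\sigma^2-q\psi/2)+o(n)$, where $\sigma^2=1+|\mu|^2(1+\gamma)\in[1,2]$. Hence
\[
h(Y_-|A)\le n\log(\pi e\sigma^2)-nq\psi/4+o(n).
\]
Since $(1+\gamma)\sigma^2=1+|a|^2+\|b\|^2\le1+t+\delta$, Lemma~\ref{lem:tilt} yields
\[
nr-o(n)\le I(W;Y)\le I(W;A)+I(W;Y_-|A)\le n(r+\delta-q\psi/8)+o(n).
\]
The $o(n)$ terms do not depend on $q$, so $\psi\le9\delta/q$ for large $n$.

The same bound holds with $-a$ in place of $a$, and with the same $C$. Because $t/2\le|a|^2\le t+1$, both $G_b$ and $G_+$ are combinations of $\mu V_a$ and $\mu V_{-a}$ with coefficients bounded by $K$. Finally, $U_c$ differs from $-G_+$ by a function of $C$. Apply (P1) and (P2).
\end{IEEEproof}

\subsection{Separating the relay signals}
Lemma~\ref{lem:key} concerns a single linear combination of the relay inputs. By perturbing $c$ at every scale we extract the inputs themselves. Let $\mathbf u_k$ be the $k$-th unit vector of $\mathbb C^N$.

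\begin{lemma}
\label{lem:sep}
Let $\eta=\delta^{1/4}$. If $c$ and the points $c+\eta2^{i-1/2}\mathbf u_k$, $1\le i\le\ell$, are all $\delta$-good, then
\[
\Psi(2^\ell X_k\,|\,W,[U_c])\le\log2+K\ell\sqrt\delta .
\]
\end{lemma}

\begin{IEEEproof}
Fix $i$ and let $c'=c+\eta2^{i-1/2}\mathbf u_k$, so that $U_{c'}=U_c+\eta2^iX_k$. Let $C=(W,[U_c],[2^{i-1}X_k])$. Up to a function of $C$, the vector $\eta2^iX_k$ is a noise of variance $4\eta^2$. By (P1), (P2), (P4) and Lemma~\ref{lem:key} with $q=1$,
\[
\Psi(U_{c'}|C)\le2\Psi(U_c|C)+2\log(1+4\eta^2)\le K\sqrt\delta .
\]
Now use Lemma~\ref{lem:key} with $q=\eta^2=\sqrt\delta$, at both $c$ and $c'$. With (P1) and (P3) it gives
\begin{align*}
\Psi(U_c/\eta\,|\,C)&\le K\sqrt\delta,\\
\Psi(U_{c'}/\eta\,|\,C)&\le\Psi(U_{c'}|C)+\Psi(U_{c'}/\eta\,|\,W,[U_{c'}])\le K\sqrt\delta .
\end{align*}
Since $2^iX_k=(U_{c'}-U_c)/\eta$, (P2) gives $\Psi(2^iX_k|C)\le K\sqrt\delta$. By (P3),
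\[
\Psi(2^iX_k|W,[U_c])\le\Psi(2^{i-1}X_k|W,[U_c])+K\sqrt\delta .
\]
Sum over $i$, and note that $\Psi(X_k|W,[U_c])\le\log2$ by (P4).
\end{IEEEproof}

\subsection{Counting the descriptions}
Describing the single vector $G_b$ at noise level $\delta$ takes about $\log(1/\delta)$ nats per symbol. The relays are forced to send $N$ times as much.

\begin{lemma}
\label{lem:count}
Suppose that $c$ is $\delta$-good, and that $\rho\le|c_k|^2\le2\rho$ and $\Psi(\sqrt\rho X_k|W,[U_c])\le1$ for all $k$. Then
\[
\Psi(U_c|W)\ge N\log(1/\delta)-K .
\]
\end{lemma}

\begin{IEEEproof}
Write $G_k=\sum_{j\in\mc N}G_{jk}$ for $k\in\mc N$, and write the noise in $[U_c]$ as $\sum_{j\in\mc N}G_{j0}$. Under $\PP$, these $N(N+1)$ pieces are independent $\CN(0,I_n/N)$ vectors, independent of $W$. Put $h_{j0}=\sqrt2c_j$, and let $T$ be the collection of
\[
T_{jk}=h_{jk}X_j+G_{jk},\qquad j\in\mc N,\quad 0\le k\le N,\quad k\ne j .
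\]
Then $Z_k=b_kX+G_{kk}+\sum_{j\ne k}T_{jk}$ and $[U_c]=\sum_jT_{j0}$. Let $C=(W,T)$. The input $X_j$, and hence every $G_{jk}$, is a function of $(C,G_{jj})$.

\textit{Conditional independence:} For fixed $W$, the map from the pieces to $((G_{jj})_j,T)$ shifts each sample by a function of earlier samples. It is thus a bijection that preserves Lebesgue measure. Under $\PP$, the density of its image given $W$ is
\[
\prod_{j\in\mc N}\Big(f_{1/N}(G_{jj})\prod_{0\le k\le N,\,k\ne j}f_{1/N}\big(T_{jk}-h_{jk}X_j(C,G_{jj})\big)\Big).
\]
So under $\PP$ the vectors $G_{jj}$ are independent given $C$. This is the rectangle property of interactive protocols \cite{KN}. Mutual information is the least divergence from a product law, so under $\PT$,
\[
I(G_{jj};(G_{ii})_{i\ne j}|C)\le D(\PT\|\PP)\le\log2 .
\]
Let each $V_i$ be a function of $(C,G_{ii})$. Then
\begin{equation}
\Psi(V_j|C)\le\Psi\big(V_j\big|C,(G_{ii})_{i\ne j}\big)+\frac{\log2}n
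\le\Psi\Big(\sum_iV_i\Big|C\Big)+\frac{\log2}n .
\label{summand}
\end{equation}

\textit{Each private noise is resolved:} Let $D_j=\sum_{k\in\mc N}b_k^*G_{jk}$. We have $\sum_jD_j=G_b$ and $\sum_jh_{j0}X_j=U_c$. Lemma~\ref{lem:key} with $q=\delta$, together with (P1) and \eqref{summand}, gives
\[
\Psi(D_j/\sqrt\delta\,|C)\le K,\qquad\Psi(h_{j0}X_j/\sqrt\delta\,|C)\le K .
\]
Moreover,
\[
b_j^*G_{jj}=D_j+\Big(\sum_{k\in\mc N\setminus\{j\}}b_k^*\frac{h_{jk}}{h_{j0}}\Big)h_{j0}X_j-\sum_{k\in\mc N\setminus\{j\}}b_k^*T_{jk}.
\]
On $\mc G$ we have $|b_j|\ge\kappa$ and $|h_{jk}|\le|h_{j0}|$. Hence $\Psi(G_{jj}/\sqrt\delta\,|C)\le K$ by (P1) and (P2). By (P4),
\begin{equation}
h(G_{jj}|W,T)\le n(\log\delta+K).
\label{private}
\end{equation}

\textit{Entropy count:} The $\PP$-density of the pieces is at most $e^{Kn}$, and $D(\PT\|\PP)\le\log2$. Their entropy given $W$ is therefore at least $-Kn$. It equals $h((G_{jj})_j,T|W)$, so \eqref{private} gives
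\[
h(T|W)\ge nN\log(1/\delta)-Kn .
\]
For an upper bound, let $O=([\sqrt\rho X_k])_{k\in\mc N}$. Each vector $T_{jk}-(h_{jk}/\sqrt\rho)[\sqrt\rho X_j]$ has mean energy at most $Kn$, so $h(T|O)\le Kn$. Also,
\[
I(T;O|W)\le I(X_{\mc N};O,[U_c]\,|\,W)\le n\Psi(U_c|W)+n\sum_k\Psi(\sqrt\rho X_k|W,[U_c]).
\]
Thus $h(T|W)\le n\Psi(U_c|W)+Kn$. Comparing the two bounds proves the lemma.
\end{IEEEproof}

\subsection{Choice of the states}
It remains to prove \eqref{excess}. Let $\xi=\kappa_1\rho^{-\alpha}$ with $\kappa_1\le1$, and suppose that for infinitely many $n$,
\begin{equation}
\E\big[e_n\mathbf 1\{|a|^2>s\}\,\big|\,\theta_r\big]\le\xi/\rho .
\label{contra}
\end{equation}
No constant below depends on $\kappa_1$. Let $K_0$ be large and $\kappa_0\le1$ small. Let $J$ be the largest integer with $4^{JN}\xi\le\kappa_0$, and let $\ell=\lceil\log_2\sqrt\rho\,\rceil$. Draw $c$ uniformly from $\{\rho\le|c_k|^2\le2\rho\text{ for all }k\}$, and consider the following points:
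\begin{itemize}
\item[(i)] $c$, with tolerance $K_0\xi$;
\item[(ii)] $c+\xi^{1/8}2^{i-1/2}\mathbf u_k$ for $1\le i\le\ell$ and $k\in\mc N$, with tolerance $\sqrt\xi$;
\item[(iii)] $2^{-j}c$ for $1\le j\le J$, with tolerance $\delta_j=(4^{jN}\xi)^{1/2}$.
\end{itemize}
For each point, with tolerance $\delta$, draw $a$ uniformly from the annulus $s<|a|^2\le s+\delta$. Put into $\mc F$ the two states formed by this point and $\pm a$.

Each point is uniform on a set of volume $(\pi\rho)^N4^{-jN}$ inside the ball of radius $K\sqrt\rho$, where $j=0$ in (i) and (ii). The annulus has area $\pi\delta$. The density of each state is therefore at most $K\rho4^{jN}/\delta$ times the Rayleigh density, and it is supported on $|a|^2>s$. By \eqref{contra} and $\sum_j\delta_j\le2\sqrt{\kappa_0}$,
\[
\E\sum_{\mc F}e_n\le K\Big(\frac1{K_0}+N\ell\sqrt\xi+2\sqrt{\kappa_0}\Big),
\]
where $K$ is independent of $K_0$ and $\kappa_0$. Fix these two constants so that the right side is at most $1/4$ for large $\rho$. Then fix a realization with $\sum_{\mc F}e_n\le1/4$, and apply Lemma~\ref{lem:tilt}.

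For large $\rho$ we have $K_0\xi\le\sqrt\xi$, and $\ell\xi^{1/4}$ is arbitrarily small. Lemma~\ref{lem:sep} with $\delta=\sqrt\xi$, followed by (P2), gives $\Psi(\sqrt\rho X_k|W,[U_c])\le1$ for all $k$. Lemma~\ref{lem:count} with $\delta=K_0\xi$ then gives
\begin{equation}
\Psi(U_c|W)\ge N\log(1/\xi)-K .
\label{low}
\end{equation}
On the other hand, (P3) and Lemma~\ref{lem:key} with $q=1/4$ give
\[
\Psi(U_{2^{-j+1}c}|W)\le\Psi(U_{2^{-j}c}|W)+K\delta_j,\qquad 1\le j\le J .
\]
Sum these inequalities and apply (P4) at $j=J$. Maximality of $J$ gives $4^{-J}\le K\xi^{1/N}$, so
\begin{equation}
\Psi(U_c|W)\le\log(1+\rho\,\xi^{1/N})+K .
\label{up}
\end{equation}
By \eqref{low} and \eqref{up},
\[
1\le K\big(\xi^N+\rho\,\xi^{N+1/N}\big)\le K\big(\kappa_1^N+\kappa_1^{1/\alpha}\big),
\]
which is false for small $\kappa_1$. This proves \eqref{excess}, and with it Theorem~\ref{thm:conv}.\hfill$\blacksquare$

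\section{Gaussian Selective Coding}
Our upper bounds use \eqref{scs} only with independent inputs and $\mc V\in\{\emptyset,\mc N\}$. These two modes are sliding-window DF \cite{KGG} and short-message NNC \cite[Thm.~1]{HK}. In both, the source sends a fresh i.i.d.\ Gaussian codeword for each short message, so it need not know the mode.

\subsection{Proof of Theorem \ref{thm:ach}}
Let $X$ and the DF inputs be independent $\CN(0,1)$, independent of $Q$. In CF mode, let every relay use quantization noise of variance $q\le1$. The CF inputs are all zero for a common fraction $\tau$ of the time, indicated by $Q$, and are independent $\CN(0,1)$ otherwise. The relays quantize at all times. By ignoring $Q$ they can also realize $\tau=0$.

For $\mc S\subseteq\mc N$ of size $m$, let $H_{\mc S}$ be the matrix of the $(m+1)(N-m+1)$ gains from the source and $\mc S$ to the other nodes. Let $F_{\mc S}$ consist of its $m(N-m+1)$ entries that leave $\mc S$. Note that $F_{\mc S}$ is independent of $(a,b)$. Using $\det(I+HH^H)\ge1+\|H\|^2$ for the Frobenius norm, we obtain in CF mode
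\begin{align}
R_{\mc N}(\emptyset)&=\log\big(1+|a|^2+\|b\|^2/(1+q)\big),\label{r0}\\
R_{\mc N}(\mc S)&\ge(1-\tau)\log(1+\|H_{\mc S}\|^2/2)-m\log(2/q),\label{rs}\\
R_{\emptyset}(\emptyset)&\ge\tau\log(1+|a|^2).\label{rd}
\end{align}
The relays use three decision regions.

\textit{Region 1: $\|b\|^2\ge2t$ and $\min_k|b_k|^2>t$.} All relays use DF, and all can decode. The event $I_\theta\le r$ requires $|a|^2+\|c\|^2\le t$, which has probability at most $\epsilon_0/2$.

\textit{Region 2: $\|b\|^2\ge2t$ and $\min_k|b_k|^2\le t$.} All relays use CF with $q=1$ and $\tau=0$. Then \eqref{r0} exceeds $r$ almost surely, so $I_\theta\le r$ requires $\|H_{\mc S}\|^2\le K$ for some $\mc S\ne\emptyset$. If $\mc S\ne\mc N$, this involves at least $2N\ge N+2$ gains. If $\mc S=\mc N$, it involves $N+1$ gains independent of $b$, and the region itself has probability at most $K/\rho$. The contribution is at most $K\rho^{-N-2}$.

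\textit{Region 3: $\|b\|^2<2t$.} All relays use CF with $q=\rho^{-\alpha}$ and $\tau=1/\sqrt{\log\rho}$. The rate \eqref{r0} is at most $r$ with probability at most $(1+q)^N\epsilon_0/2$. Otherwise, by \eqref{rs} and \eqref{rd}, the event $I_\theta\le r$ requires both
\[
|a|^2\le e^{r/\tau}\qquad\text{and}\qquad
\|F_{\mc S}\|^2\le g:=Kq^{-N(1+2\tau)}\ \text{ for some }\mc S\ne\emptyset .
\]
Here $g\le\rho$ for large $\rho$, because $N\alpha<1$. Each $F_{\mc S}$ has at least $N$ entries. By \eqref{ball} and $N^2\alpha-N=-\alpha$, this case contributes at most
\[
K\rho^{-N}\cdot\frac{e^{r/\tau}}\rho\cdot\Big(\frac g\rho\Big)^N
\le\rho^{-N-1-\alpha}e^{K\sqrt{\log\rho}} .
\]
Adding the three regions proves the theorem.\hfill$\blacksquare$

Two variants show what Theorem~\ref{thm:conv} depends on. If the relays knew $c$, they could co-phase a common codeword in Region 1. This replaces $\|c\|^2$ by $(\sum_k|c_k|)^2$ and brings the total below $(1-\kappa)\epsilon_0$. Hence no bound on the capacities of the individual states can prove Theorem~\ref{thm:conv}.

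If instead the relays pooled their observations over ideal wires, they could decode whenever $\|b\|^2>t$, and otherwise quantize only their maximal-ratio combination. The calculation of Region 3 would then hold with $F_{\mc S}=c$ and $g=Kq^{-(1+2\tau)}$. The choice $q=\rho^{-N/(N+1)}$ would achieve the exponent $N/(N+1)$. Theorem~\ref{thm:conv} shows that the wireless links between the relays provide none of this gain in exponent.

\subsection{Proof of Theorem \ref{thm:stat}}
\textit{Upper bound:} Use the same regions, but take $\tau=0$ and $q=\rho^{-\beta}$ in Region 3. If $R_{\mc N}(\mc S)\le r$ for some $\mc S\ne\emptyset$, then $|a|^2$ and $\|F_{\mc S}\|^2$ are both at most $Kq^{-N}$ by \eqref{rs}. This case contributes at most
\[
K\rho^{-N}(q^{-N}/\rho)^{N+1}=K\rho^{-N-1-\beta}.
\]
The other terms are bounded as before.

\textit{Lower bound:} Fix a stationary Gaussian choice. Taking $\mc S=\mc T$ gives
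\[
I_\theta\le I(XX_{\mc N};Y)=\log(1+\theta_d^H\Gamma\theta_d),
\]
where $\Gamma$ depends only on $\theta_r$ and has trace at most $N+1$. By Lemma~\ref{lem:first}(a), $\PP(I_\theta\le r|\theta_r)\ge(1-K/\rho)\epsilon_0/2$ for every $\theta_r$.

Now let $\|b\|^2<t$. Since $R^{(k)}_{\mc T}(\emptyset)\le\log(1+\|b\|^2)<r$, any DF relay makes $I_\theta<r$ for all $\theta_d$. So we may assume $\mc V=\mc N$. Taking $\mc S=\emptyset$ gives
\begin{equation}
I_\theta\le\log\Big(1+|a|^2+\sum_k\frac{|b_k|^2}{1+q_k}\Big),
\label{gcut}
\end{equation}
which is below $r$ whenever $|a|^2+\|b\|^2<t$. As in \eqref{assemble}, it remains to show that
\[
\PP(I_\theta\le r,\ |a|^2>s\,|\,\theta_r)\ge\kappa\rho^{-1-\beta}\qquad\text{for }\theta_r\in\mc G .
\]
If some $q_k\ge\rho^{-\beta}$, then \eqref{gcut} is below $r$ for $s<|a|^2<s+\kappa\rho^{-\beta}$, which suffices.

Otherwise let $g=\rho^{N\beta}/(2t+4N)$, and consider the event
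\[
tg/2\le|a|^2\le tg,\qquad g\le|c_k|^2\le2g\ \text{ for all }k .
\]
Its probability is at least $\kappa(g/\rho)^{N+1}\ge\kappa\rho^{-1-\beta}$, and it implies $|a|^2>s$ for large $\rho$. The negative term of $R_{\mc T}(\mc T)$ has size at least $\sum_{k\in\mc T}\log(1+1/q_k)\ge|\mc T|\beta\log\rho$. The relays outside $\mc T$ act as Gaussian noise. Therefore, on this event and for large $\rho$,
\begin{align*}
R_\emptyset(\emptyset)&\le\log\big(1+tg/(1+g)\big)<r,\\
R_{\mc T}(\mc T)&\le\log(1+t+2N)-\beta\log\rho<0\qquad(\emptyset\ne\mc T\ne\mc N),\\
R_{\mc N}(\mc N)&\le\log\big(1+(t+2N)g\big)-N\beta\log\rho<0 .
\end{align*}
So $I_\theta<r$ on this event, which completes the proof.\hfill$\blacksquare$

\end{document}
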